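# Alternating Integration and Maximization of Logconcave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrating out a variable and maximizing over a variable both preserve logconcavity, so the two operations can be interleaved in any order. We determine how well the resulting number can be computed from an evaluation oracle. For every logconcave function in $\mathbb R^n$ and every order of operations, and more generally for every mixed $L^p$ norm, the $n$-th root of the value can be approximated within a factor $1+\varepsilon$ in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$. No smoothness is assumed, and the number of alternations is arbitrary. We also show that exponential dependence on a power of $1/\varepsilon$ is necessary. Thus the best factor to which the value itself can be approximated in polynomial time is $\exp(n/\ln^{\Theta(1)}n)$.

## 1 Introduction

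The integral and the maximum of a logconcave function $f$ can both be approximated in randomized polynomial time. Lovász and Vempala [13] showed that essentially one algorithm does both: it samples from $f^{1/T}$ while lowering the temperature $T$, stopping at $T=1$ for the integral and near $T=0$ for the maximum. We ask what happens when *each variable has its own temperature*. In particular, can one compute

$$\max_{x_1}\int\max_{x_3}\int\cdots\max_{x_{n-1}}\int f(x_1,\dots,x_n)\,dx_n\cdots dx_4\,dx_2\ ?$$

By Prékopa's theorem [19], every intermediate function is logconcave. For the indicator of a convex body, one alternation gives the volume of a projection or of a largest parallel section. In general, a point is revealed one coordinate at a time, and a player supplies the maximized coordinates without seeing the later ones. The value is the largest measure of a set of inputs on which the player can end inside the body.

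Each operation by itself is well understood. Integration goes back to the volume algorithm of Dyer, Frieze and Kannan [5], and has cubic complexity for well-rounded functions [12]. Maximization is convex programming [7]. These algorithms can be called inside one another, but each alternation multiplies the running time by a polynomial. For a convex body, one can instead substitute an approximating Löwner–John ellipsoid, at the cost of a factor $n^{O(n)}$. We know of no earlier study of the problem with many alternations.

The closest work is on multistage stochastic programming, where the standard methods are exponential in the number of stages [21]. Cetin, Chen and Goldberg [4] and Zhang and Jaillet [23] avoid this by running a gradient method on the whole scenario tree and evaluating the iterates recursively, only where they are needed. We use this idea too. Their bounds concern sparse packing constraints, or Lipschitz costs that couple consecutive stages. Without such structure the recursion branches once for every stage in every iteration, as noted in [4]. A general convex body couples all its coordinates and comes with no Lipschitz bound. These are the two obstacles we have to remove.

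### 1.1 Computational model

Let $T=(T_1,\dots,T_n)\in[0,1]^n$ and $f:\mathbb R^n\to\mathbb R_+$. Put $f_n=f$ and

$$f_{i-1}(x_1,\dots,x_{i-1})=\Big(\int f_i(x_1,\dots,x_i)^{1/T_i}\,dx_i\Big)^{T_i},$$

where the right side means $\sup_{x_i}f_i$ if $T_i=0$. We want to compute $Z_T(f)=f_0$. This is the mixed norm [2] with exponents $1/T_i$, and $T\in\{0,1\}^n$ gives the alternations above.

The input consists of $T$ and

**(M1)** an oracle that evaluates an upper semicontinuous logconcave function $f\not\equiv0$;

**(M2)** numbers $R\ge r>0$ and $0<\beta\le1$ such that $f(x)=0$ for $|x|>R$, and $f(x)\ge\beta^n\max f$ for $|x|\le r$;

**(M3)** an error parameter $0<\varepsilon<1/2$.

We write $\Lambda=\ln(2R/(r\beta))$. Running time counts oracle calls and arithmetic operations.

### 1.2 Results

The main result is an approximation scheme for $Z_T(f)^{1/n}$.

**Theorem 1.1** *Given (M1)–(M3) and any $T\in[0,1]^n$, we can compute a number $A$ such that with probability at least $3/4$,*

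$$e^{-\varepsilon n}Z_T(f)\le A\le e^{\varepsilon n}Z_T(f),$$

*in time $2^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(n,\Lambda)$. Both polynomials are absolute.*

The form of this bound cannot be improved.

**Theorem 1.2** *There is a constant $c>0$ such that for $1/n\le\varepsilon\le c$, every randomized algorithm with the guarantee of Theorem 1.1 needs at least $2^{c\varepsilon^{-1/7}}$ oracle calls. This holds even for $T\in\{0,1\}^n$ and $\Lambda=O(\ln n)$.*

So polynomial time suffices for a factor $\exp(n/\ln^{c'}n)$, for some $c'>0$, but not for $\exp(n/\ln^8n)$. A constant factor, which is available for either operation alone, needs $2^{\Omega(n^{1/7})}$ calls. We have not optimized the powers of $1/\varepsilon$, and the one in Theorem 1.1 is large.

As a first step, we show that the covariance matrix determines $(Z_T(f)/\int f)^{1/n}$ up to a constant factor.

**Theorem 1.3** *Let the density proportional to a logconcave function $f$ have covariance matrix $LL^{\mathsf T}$, with $L$ lower triangular and $L_{ii}>0$. Then for an absolute constant $C$ and all $T\in[0,1]^n$,*

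$$C^{-n}\le\frac{Z_T(f)}{\int f}\prod_{i=1}^nL_{ii}^{1-T_i}\le C^n .$$

The proof of Theorem 1.1 has three parts.

(i) After rounding, $\ln Z_T$ is given up to $O(\varepsilon n)$ by a convex program over strategies. The program has exponential size, but its condition number is $\mathrm{poly}(1/\varepsilon)$ (Sections 3 and 4.1).

(ii) Its solution is close to a function of degree $\mathrm{poly}(1/\varepsilon)$ in the random inputs (Section 4.2).

(iii) For such functions, all $n$ constraints forbidding the player to see the future can be imposed together, using very few evaluations. This comes from a communication protocol for comparing two integers (Section 5).

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants, which may change from line to line. The unit ball is $B$, and $N(X,Y)$ is the least number of translates of $Y$ that cover $X$. We fix $T$, write $Z=Z_T$, and put $Z(X)=Z(1_X)$ for a set $X$.

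The following properties are checked one variable at a time. (Partial suprema of Borel functions are upper semianalytic, and this class is closed under our operations, so all integrals are defined.)

**(Z1)** $Z$ is monotone, positively homogeneous, translation invariant and countably subadditive. By Minkowski's integral inequality, $Z(f*g)\le Z(f)\int g$.

**(Z2)** If $g(x)=f(Lx+b)$, with $L$ lower triangular and $L_{ii}>0$, then $Z(f)=Z(g)\prod_iL_{ii}^{T_i}$. In particular, $Z(\lambda X)\le\lambda^nZ(X)$ for $\lambda\ge1$.

**(Z3)** For the concatenated temperature vector, $Z_{(T,T')}(f(x)g(y))=Z_T(f)Z_{T'}(g)$.

A density is *2-isotropic* if its covariance matrix lies between $I/2$ and $2I$. We use two results from convex geometry. The first is the slicing theorem of Klartag and Lehec, in its equivalent form for densities (see [3]).

**Theorem 2.1 ([9])** *A 2-isotropic logconcave density on $\mathbb R^j$ is at most $C^j$.*

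The second is Vritsiou's extension of Pisier's regular $M$-ellipsoids [18] to nonsymmetric bodies. Any positive exponent in place of $1/3$ would serve.

**Theorem 2.2 ([22])** *For every convex body $K\subseteq\mathbb R^n$ there is an ellipsoid $\mathcal E$ such that for all $t\ge C$, both $N(K,t\mathcal E)$ and $N(\mathcal E,tK)$ are at most $\exp(Cn/t^{1/3})$.*

We also need the Efron–Stein decomposition [17, Chapter 8]. A vector-valued function $u$ of independent variables $\xi_1,\dots,\xi_n$ is an orthogonal sum $\sum_{S\subseteq[n]}u_S$. If $\mathsf E_A$ averages over the variables indexed by $A$, then $\mathsf E_Au=\sum_{S\cap A=\emptyset}u_S$. With $\|u\|^2=\mathsf E|u|^2$, the *total influence* of $u$ is

$$\mathrm{Inf}(u)=\sum_S|S|\,\|u_S\|^2=\frac12\sum_{j=1}^n\mathsf E|u(\xi)-u(\xi^{(j)})|^2,$$

where $\xi^{(j)}$ is $\xi$ with its $j$-th coordinate resampled.

## 3 Rounding

By (Z2), rounding changes $Z$ by a known factor, provided that we round with the Cholesky factor of the covariance matrix.

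**Proof of Theorem 1.3.** By (Z2), we may assume that $f$ is a density with mean $0$ and covariance $I$. Let $X$ have density $f$, and let $g(x)=e^{-|x|^2/2}$. Then $Z(g)=\prod_i(2\pi T_i)^{T_i/2}$ lies between $2^{-n}$ and $3^n$.

Jensen's inequality gives $(f*g)(x)=\mathsf Eg(x-X)\ge e^{-n/2}g(x)$. Hence $(2\pi)^{n/2}Z(f)\ge Z(f*g)\ge e^{-n/2}2^{-n}$.

For the other direction, $f(x+y)\ge\sqrt{f(2x)f(2y)}\ge f(2x)f(2y)/\max f$. Therefore

$$(f*g)(x)\ge\frac{f(2x)}{\max f}\,2^{-n}\,\mathsf Eg(X/2)\ge\frac{f(2x)}{\max f}\,2^{-n}e^{-n/8}.$$

Since $Z(f*g)\le Z(g)\le 3^n$, we get $Z(f)\le12^ne^{n/8}\max f$. Now apply Theorem 2.1. □

### 3.1 From functions to bodies

For Theorem 1.1 it is enough to estimate $\ln Z(f)$ within $O(\varepsilon n)$. By (Z3) we may replace $f$ by a product of $O(\varepsilon^{-2})$ copies, and so we assume $n\ge C/\varepsilon^2$.

By convex programming [7], find $x_0$ with $M=f(x_0)\ge\frac12\max f$. For integers $j\ge1$, let $K_j=\{f\ge e^{-j}M\}$ and $b_j=e^{-j}MZ(K_j)$. Then

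$$e^{-j}M1_{K_j}\le f\le 2e\sum_{l\ge1}e^{-l}M1_{K_l}.$$

By logconcavity, $K_{j+1}-x_0\subseteq(1+1/j)(K_j-x_0)$, and so $b_{j+1}\le e^{-1/2}b_j$ for $j\ge2n$. It follows that

$$\max_{j\le2n}b_j\le Z(f)\le Cn\max_{j\le2n}b_j .$$

As $\ln(Cn)\le\varepsilon n$, it suffices to estimate these $2n$ values $Z(K_j)$. Taking medians of $O(\ln n)$ runs makes all the estimates correct together.

Each $K_j$ lies in $RB$ and contains the ball $(1-\theta)x_0+\theta rB$, where $\theta=1/(1+n\ln(1/\beta))$. So its mean and covariance can be estimated by sampling in time $\mathrm{poly}(n,\Lambda)$ [13]. After a lower triangular affine map, we obtain with probability at least $19/20$ a 2-isotropic body $K$ whose centroid is within $1/4$ of the origin. By the inradius and circumradius bounds of [8],

$$\tfrac14B\subseteq K\subseteq4nB.$$

We fix this $K$ through Section 6.

### 3.2 Covering estimates

The first estimate below is known, and its proof is the usual one for the dual Sudakov inequality (see [3]). Estimates like the second appear in [6] for symmetric bodies. It is important here that neither contains a factor $\ln n$.

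**Lemma 3.1** *(a) For $t\ge1$, $K$ is covered by at most $2e^{10n/t}$ balls of radius $t\sqrt n$ centered in $K$.*

*(b) For $t\ge C$, we have $N(\sqrt nB,tK)\le\exp(Cn/t^{1/7})$.*

**Proof.** We may move the centroid to the origin.

(a) Let $\pi$ have density proportional to $e^{-s\|y\|_K}$, where $s=10n/t$ and $\|\cdot\|_K$ is the gauge of $K$. Integrating over level sets,

$$\mathsf E_\pi|y|^2=\frac{(n+1)(n+2)}{s^2}\,\mathsf E_K|x|^2\le\frac{12n^3}{s^2}\le\frac{t^2n}8 .$$

So the ball $D=\frac12t\sqrt nB$ has $\pi(D)\ge1/2$. For $z\in K$ we have $\|z+y\|_K\le1+\|y\|_K$, and hence $\pi(z+D)\ge e^{-s}/2$. Thus at most $2e^s$ such balls can be disjoint. Take a maximal disjoint family and double the radii.

(b) Let the ellipsoid $\mathcal E$ of Theorem 2.2 have semiaxes $\sqrt n\lambda_1\le\dots\le\sqrt n\lambda_n$, and let $F_j$ be the span of the first $j$ axes. The marginal of $K$ on $F_j$ is logconcave and 2-isotropic. By Theorem 2.1, the projection of $K$ to $F_j$ therefore has volume at least $C^{-j}$. On the other hand, $K$ is covered by at most $e^j$ translates of $C(n/j)^3\mathcal E$. So the projection has volume at most $\big(C(n/j)^3\lambda_j\sqrt{n/j}\big)^j$. Hence

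$$\lambda_j\ge c_0(j/n)^{7/2}$$

for an absolute constant $c_0>0$.

Put $J=n(2/(c_0t))^{2/7}$, so that $t\lambda_j\ge2(j/J)^{7/2}$. For $t\ge C$ we have $l=\lfloor J\rfloor\le n$. Let $\mathcal E'\subseteq B\cap F_l$ be the ellipsoid with semiaxes $(j/J)^{7/2}$, $j\le l$. Then $\sqrt n(\mathcal E'+B\cap F_l^\perp)\subseteq t\mathcal E$, because each summand lies in $t\mathcal E/2$. Comparing volumes,

$$N(\sqrt nB,t\mathcal E)\le N(B\cap F_l,\mathcal E')\le3^l\,(J^l/l!)^{7/2}\le e^{5J}.$$

Finally, $N(\sqrt nB,t^2K)\le N(\sqrt nB,t\mathcal E)\,N(\mathcal E,tK)\le\exp(Cn/t^{2/7})$. □

These estimates let us cut $K$ down to radius $O(\sqrt n/\varepsilon)$, and also soften its boundary.

**Lemma 3.2** *(a) For some $z_0\in K$, the body $K'=K\cap(z_0+10\varepsilon^{-1}\sqrt nB)$ satisfies $Z(K')\ge\frac12e^{-\varepsilon n}Z(K)$.*

*(b) For $\kappa=C\varepsilon^{-15}$ and $W(x)=\frac\kappa2\mathrm{dist}(x,K)^2$, we have $Z(e^{-W})\le e^{3\varepsilon n}Z(K)$.*

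**Proof.** Part (a) follows from Lemma 3.1(a) and subadditivity.

For (b), take $t=(C/\varepsilon)^7$ with $N(\sqrt nB,tK)\le e^{\varepsilon n}$, and let $\kappa=2t^2/\varepsilon$. Put $W_1(x)=2t\sqrt n\,\mathrm{dist}(x,K)$. By the inequality of arithmetic and geometric means, $W\ge W_1-\varepsilon n$. The set $\{W_1\le j\}=K+\frac j{2t\sqrt n}B$ is covered by at most $e^{\varepsilon n}$ translates of $(1+\frac j{2n})K$. Therefore

$$Z(e^{-W_1})\le\sum_{j\ge1}e^{1-j}e^{\varepsilon n}e^{j/2}Z(K)\le5e^{\varepsilon n}Z(K).$$

Since $5\le e^{\varepsilon n}$, the claim follows. □

The point $z_0$ is unknown, and we have no bound of order $\sqrt n$ on its norm. The program below will therefore allow an arbitrary translation at no cost.

## 4 A convex program

### 4.1 Strategies and their entropy

Let $m=O(\varepsilon^{-2})$ be the least integer with $m\ge2$ and $(2+2\ln(m+2))/m\le\varepsilon$. Let $\xi_1,\dots,\xi_n$ be independent, each taking the values $0$ and $m$ with probability $1/(2m)$ and the values $1,\dots,m-1$ with probability $1/m$. For a vector of *knots* $\alpha_0\le\dots\le\alpha_m$, define the concave function

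$$h(\alpha)=\frac1m\sum_{j=1}^m\ln\big(m(\alpha_j-\alpha_{j-1})\big).$$

We use the convention $0\cdot(-\infty)=0$. The next two lemmas give a discrete version of Knothe's triangular map [10], combined with the Gibbs variational principle.

**Lemma 4.1** *Let $V:\mathbb R\to\mathbb R\cup\{\infty\}$ be convex, let $t\in[0,1]$, and suppose that $\phi=\ln Z_t(e^{-V})$ is finite. Then $t\,h(\alpha)-\mathsf EV(\alpha_{\xi_1})$ is at most $\phi$ for all knots $\alpha$, and at least $\phi-\varepsilon$ for some knots $\alpha$.*

**Proof.** For $t=0$ this is clear: for the second claim, put all knots at a near-minimizer. Otherwise, divide $V$ by $t$ and add a constant. This reduces us to the case where $t=1$ and $\rho=e^{-V}$ is a density.

Write $v_j=\frac12(V(\alpha_{j-1})+V(\alpha_j))$, so that $\mathsf EV(\alpha_{\xi_1})=\frac1m\sum_jv_j$. By convexity and Jensen's inequality, $[\alpha_{j-1},\alpha_j]$ has mass at least $(\alpha_j-\alpha_{j-1})e^{-v_j}$. These masses sum to at most $1$, so their geometric mean is at most $1/m$. This is the first claim.

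For the second, let $\alpha_j$ be the $\frac{j+1}{m+2}$-quantile of $\rho$, and let $o_j$ be the oscillation of $V$ on $[\alpha_{j-1},\alpha_j]$. Then $\frac1{m+2}\le(\alpha_j-\alpha_{j-1})e^{o_j-v_j}$, and so

$$h(\alpha)-\mathsf EV(\alpha_{\xi_1})\ge-\frac2m-\frac1m\sum_jo_j.$$

By convexity, $\sum_jo_j\le V(\alpha_0)+V(\alpha_m)-2\inf V$.

If $y<\alpha_j$ and $\rho(y)>0$, logconcavity gives $\rho(\alpha_j+s)/\rho(\alpha_j)\le\rho(y+s)/\rho(y)$ for $s\ge0$. Integrating over $s$ yields $\rho(y)\le(m+2)\rho(\alpha_j)$. The case $y>\alpha_j$ is symmetric. Hence $\sum_jo_j\le2\ln(m+2)$. □

Let $\mathcal L$ be the Euclidean space of functions $a:\{0,\dots,m\}^n\to\mathbb R^{n\times(m+1)}$, with $\|a\|^2=\mathsf E|a(\xi)|^2$. We write $a_i$ for the $i$-th row. The input $\xi$ selects one entry from each row, giving the point

$$a[\xi]=\big(a_{1,\xi_1}(\xi),\dots,a_{n,\xi_n}(\xi)\big)\in\mathbb R^n.$$

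Call $a$ *causal* if each $a_i$ depends only on $\xi_1,\dots,\xi_{i-1}$. The orthogonal projection onto the causal functions is

$$(\Pi a)_i=\mathsf E(a_i\mid\xi_1,\dots,\xi_{i-1}).$$

If all rows of $a$ are nondecreasing, put $H(a)=\sum_iT_i\,\mathsf Eh(a_i)$.

**Lemma 4.2** *Every causal $a$ with nondecreasing rows satisfies $H(a)-\mathsf EW(z+a[\xi])\le\ln Z(e^{-W})$ for all $z\in\mathbb R^n$. Moreover, there is a causal $b$ with nondecreasing rows such that $b[\xi]\in K'$ for all $\xi$ and $H(b)\ge\ln Z(K')-\varepsilon n$.*

**Proof.** Let $g$ be $e^{-W(z+\cdot)}$ for the first claim and $1_{K'}$ for the second. With $g_i$ as in Section 1.1, each $V_i=-\ln g_i$ is convex [19]. Given $\xi_1,\dots,\xi_{i-1}$, the coordinates $x_1,\dots,x_{i-1}$ of the selected point are determined. Apply Lemma 4.1 to $V_i(x_1,\dots,x_{i-1},\cdot)$ and $t=T_i$, for which $\phi=-V_{i-1}(x_1,\dots,x_{i-1})$. After taking expectations, the sum over $i$ telescopes.

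For the second claim, choose the rows $b_1,b_2,\dots$ in turn as Lemma 4.1 provides. Inductively $V_i(x_1,\dots,x_i)$ is finite for every $\xi$, so the construction can continue and ends in $K'$. □

Set

$$\tau=\frac1m\sqrt{\frac\varepsilon\kappa},\qquad\mu=\frac{\varepsilon^3}{121m},\qquad\chi=\frac\kappa\mu .$$

Then $m\tau\le1$ and $1\le\kappa\le\chi$. Let $\mathcal A$ be the set of $\alpha\in[-9n,9n]^{m+1}$ with $\alpha_j-\alpha_{j-1}\ge\tau$ for all $j$. Call $a\in\mathcal L$ *admissible* if its rows always lie in $\mathcal A$. Let

$$\mathcal C=\{a\in\mathcal L:\ \text{there is a }z\in\mathbb R^n\text{ with }z+a[\xi]\in K\text{ for all }\xi\}.$$

This set is closed and convex, contains $0$, and satisfies

$$\mathrm{dist}(a,\mathcal C)^2=\min_z\mathsf E\,\mathrm{dist}(z+a[\xi],K)^2.\tag1$$

For admissible $a$, causal or not, define

$$\Psi(a)=\frac\kappa2\mathrm{dist}(a,\mathcal C)^2+\frac\mu2\|a\|^2-H(a).$$

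Let $a^*$ minimize $\Psi$ over the admissible causal functions.

**Lemma 4.3** *We have $|\Psi(a^*)+\ln Z(K)|\le4\varepsilon n$ and $\|a^*\|^2\le\mathrm{poly}(1/\varepsilon)\,n$.*

**Proof.** By (1), Lemma 4.2 and Lemma 3.2(b), $-\Psi(a^*)\le\ln Z(K)+3\varepsilon n$.

Conversely, take $b$ from Lemma 4.2 and put $a_{ij}=b_{ij}-(z_0)_i+\tau j$. By causality, every entry of $b_i$ is the $i$-th coordinate of a point of $K'$, so $a$ is admissible. The point $z_0+a[\xi]$ is within $m\tau\sqrt n$ of $K'$. Hence the first term of $\Psi(a)$ is at most $\varepsilon n/2$, and $|a[\xi]|\le11\sqrt n/\varepsilon$. Causality gives $\|a\|^2\le2m\,\mathsf E|a[\xi]|^2$, so the second term is at most $\varepsilon n$. Also $H(a)\ge H(b)\ge\ln Z(K)-2\varepsilon n-\ln2$. This proves the first claim.

For the second, the constant function $a^0_{ij}=\tau j$ has $\Psi(a^0)\le\mathrm{poly}(1/\varepsilon)\,n$. Since $h(\alpha)\le\ln(\alpha_m-\alpha_0)$, we have $T_ih(\alpha)\le2|\alpha|\le\frac\mu4|\alpha|^2+\frac4\mu$. Thus

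$$\frac\mu4\|a^*\|^2-\frac{4n}\mu\le\Psi(a^*)\le\Psi(a^0).\qquad\square$$

### 4.2 The optimal strategy has small influence

Let $\nu(x)=x-\mathrm{proj}_K(x)=\nabla W(x)/\kappa$. This map is 1-Lipschitz. For $a\in\mathcal L$ and $z\in\mathbb R^n$, define $U(a,z)\in\mathcal C$ by subtracting $\nu_i(z+a[\xi])$ from the entry $(i,\xi_i)$ of $a(\xi)$, for each $i$ and $\xi$. If $z$ attains the minimum in (1), then $U(a,z)=\mathrm{proj}_{\mathcal C}(a)$. For any $z$, the Pythagorean inequality for projections gives

$$\|U(a,z)-\mathrm{proj}_{\mathcal C}(a)\|^2\le\mathsf E\,\mathrm{dist}(z+a[\xi],K)^2-\mathrm{dist}(a,\mathcal C)^2.\tag2$$

A general $u\in\mathcal L$ can have total influence $n\|u\|^2$. For our optimum, the factor $n$ is replaced by a function of $\varepsilon$. The reason is that an input $\xi_j$ affects the later decisions only through the one coordinate it selects. The estimate is in the spirit of Kolesnikov's Sobolev bounds for transport maps [11].

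**Lemma 4.4** *The function $u^*=\mathrm{proj}_{\mathcal C}(a^*)$ satisfies $\|u^*\|\le\|a^*\|$ and $\mathrm{Inf}(u^*)\le8\chi^2\|a^*\|^2$.*

**Proof.** Let $z$ attain the minimum in (1) for $a^*$, and put $Y=a^*[\xi]$ and $v=\nu(z+Y)$. Since $0\in\mathcal C$, both $\|u^*\|$ and $\|v\|=\mathrm{dist}(a^*,\mathcal C)$ are at most $\|a^*\|$.

Fix $j$ and the values $\xi_1,\dots,\xi_j$. The rows $a^*_{j+1},\dots,a^*_n$, as functions of the remaining inputs, minimize

$$\mathsf E\Big[W\big(z+(Y_1,\dots,Y_j,b[\xi])\big)+\sum_{i>j}\Big(\frac\mu2|b_i|^2-T_ih(b_i)\Big)\Big]$$

over admissible causal continuations $b=(b_i)_{i>j}$. Otherwise we could improve $a^*$ on this subtree. This objective is $\mu$-strongly convex.

Now resample $\xi_j$, and mark the new values with primes. The rows $a^*_1,\dots,a^*_j$ do not change. The objective changes only in that $Y_j$ becomes $Y_j'$, which adds to it a function of $b$ with Lipschitz constant at most $\kappa|Y_j-Y'_j|$. So its minimizer moves by at most $\chi|Y_j-Y_j'|$ in $L^2$. With $\Delta_j=\frac12\mathsf E(Y_j-Y_j')^2\le\mathsf EY_j^2$, we obtain

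$$\tfrac12\mathsf E|a^*-a^{*\prime}|^2\le\chi^2\Delta_j,\qquad\tfrac12\mathsf E|v-v'|^2\le\tfrac12\mathsf E|Y-Y'|^2\le(1+\chi^2)\Delta_j.$$

The array $w=a^*-u^*$ has $v_i$ in position $(i,\xi_i)$ and zeros elsewhere, so

$$|w-w'|^2\le|v-v'|^2+v_j^2+v_j'^2.$$

Sum over $j$, using $\sum_j\Delta_j\le\|a^*\|^2$. This gives $\mathrm{Inf}(a^*)\le\chi^2\|a^*\|^2$ and $\mathrm{Inf}(w)\le(2+\chi^2)\|a^*\|^2$. Finally, $\mathrm{Inf}(u^*)\le2\,\mathrm{Inf}(a^*)+2\,\mathrm{Inf}(w)$. □

## 5 Forgetting the future

The direct way to estimate $(\Pi u)(\xi)$ is to resample $\xi_i,\dots,\xi_n$ separately for each row $i$. This takes at least $n$ evaluations of $u$, and in a recursion of depth $\mathrm{poly}(1/\varepsilon)$ it would cost $n^{\mathrm{poly}(1/\varepsilon)}$. Near a function of small influence, far fewer evaluations are needed. We write $\mathbf E$ for expectation over the random choices of an algorithm.

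**Lemma 5.1** *Let $d\ge1$ be an integer and $0<\delta<1/2$. There is a random linear operator $\widehat\Pi$ on $\mathcal L$ such that for all $u,u'\in\mathcal L$,*

$$\mathbf E\|\widehat\Pi u-\Pi u'\|\le(1+\delta)\|u-u'\|+2\delta\|u'\|+\sqrt{\mathrm{Inf}(u')/d}.$$

*For some $q\le\mathrm{poly}(d/\delta)(\ln\ln n)^2$, a value $(\widehat\Pi u)(\xi)$ is determined by $2^{O(q)}$ values of $u$. Generating $\widehat\Pi$ and combining these values takes time $2^{O(q)}\mathrm{poly}(n,m)$.*

**Proof.** Write $u_i=\sum_Su_{i,S}$. Then $\Pi$ keeps the component $u_{i,S}$ if $S\subseteq[i-1]$, and deletes it otherwise. We test this condition by a two-party protocol with public coins. Alice knows $i$. Bob knows $S$, but each bit he sends must be the answer to a question "does $S$ meet $A$?", where $A$ is determined by the coins and the preceding bits.

*The protocol.* As in color-coding [1], color $[n]$ at random with $\lceil d^2/\delta\rceil$ colors. If $|S|\le d$, its elements get distinct colors with probability at least $1-\delta/2$. For each color, Bob says whether $S$ meets the color class. If it meets the class in a single element $j$, he can send any bit $\varphi(j)$, by answering the question for the part of the class where $\varphi=1$.

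The players can therefore compare $j$ with $i$ by the standard greater-than protocol (see [16]). They find the longest common prefix of the binary expansions by binary search. This takes $l=O(\ln\ln n)$ equality tests, each made by comparing $\lceil\log_2(2dl/\delta)\rceil$ random parities. Alice then announces whether $j<i$. They accept if this holds for every class that meets $S$.

They follow these rules for every $S$, whatever its size or coloring. At most $q$ bits are sent, with $q$ as in the statement, and we may assume $q\ge1/\delta$. The acceptance probability $\lambda(i,S)$ always lies in $[0,1]$. For $|S|\le d$, it is within $\delta$ of the indicator of $S\subseteq[i-1]$.

Let $\overline\Pi$ multiply each $u_{i,S}$ by $\lambda(i,S)$. By orthogonality,

$$\|\overline\Pi\|\le1,\qquad\|(\overline\Pi-\Pi)u'\|^2\le\delta^2\|u'\|^2+\mathrm{Inf}(u')/d.\tag3$$

*The estimator.* Fix the coins. A given transcript occurs exactly when $i$ lies in a certain set $I$ and $S$ gives prescribed answers to at most $q$ fixed questions. The indicator of the latter event is a product of factors $1[S\cap A=\emptyset]$ and $1-1[S\cap A=\emptyset]$. Expanding, and summing over the accepting transcripts, we can write the indicator of acceptance as

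$$\sum_{t}\sigma_t\,1[i\in I_t]\,1[S\cap A_t=\emptyset],$$

with at most $4^q$ terms and signs $\sigma_t=\pm1$. The terms can be listed by enumerating transcripts.

Draw one independent copy $\zeta$ of $\xi$. Let $\xi^A$ be $\xi$ with the coordinates in $A$ replaced by those of $\zeta$, and define

$$(Qu)_i(\xi)=\sum_t\sigma_t\,1[i\in I_t]\,u_i(\xi^{A_t}).$$

Averaging $u_i(\xi^A)$ over $\zeta$ gives $\mathsf E_Au_i$. Hence $\mathbf E\,Qu=\overline\Pi u$. Each $\xi^A$ has the law of $\xi$, so $\mathbf E\|Qu\|^2\le16^q\|u\|^2$.

Let $\widehat\Pi$ be the average of $\lceil16^q/\delta^2\rceil$ independent copies of $Q$. Then

$$\mathbf E\|\widehat\Pi u-\overline\Pi u\|\le\delta\|u\|\le\delta\|u-u'\|+\delta\|u'\|.$$

The lemma follows from this, (3), and the identity

$$\widehat\Pi u-\Pi u'=(\widehat\Pi-\overline\Pi)u+\overline\Pi(u-u')+(\overline\Pi-\Pi)u'.\qquad\square$$

## 6 The approximation scheme

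The algorithm repeats three steps: move the selected points into a translate of $K$, forget the future, and spread the knots. The last step is the map $P:\mathcal L\to\mathcal L$ given by

$$(Pv)_i(\xi)=\arg\min_{\alpha\in\mathcal A}\Big\{\frac\kappa2|\alpha-v_i(\xi)|^2+\frac\mu2|\alpha|^2-T_ih(\alpha)\Big\}.$$

It is the proximal map of a strongly convex function, and has Lipschitz constant at most $\kappa/(\kappa+\mu)=\chi/(\chi+1)$.

The parameters $\delta\le1/(4\chi)$ and $N$ are chosen below, with $1/\delta$ and $N$ polynomial in $1/\varepsilon$.

> **Alternation algorithm:**
>
> **A0.** Set $a^0_{ij}=\tau j$ and $d=\lceil8\chi^2/\delta^2\rceil$.
>
> **A1.** For $s=0,\dots,N-1$:
>
> — Find $z^s$ that minimizes $\mathsf E\,\mathrm{dist}(z+a^s[\xi],K)^2$ up to expected error $\delta^2$.
>
> — Draw a new operator $\widehat\Pi_s$ from Lemma 5.1.
>
> — Define $u^s=U(a^s,z^s)$ and $a^{s+1}=P\,\widehat\Pi_su^s$.
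>
> **A2.** Find $z^N$ in the same way. By sampling $\xi$, compute an estimate $\widehat\Psi$ of
> $$\mathsf E\Big[W(z^N+a^N[\xi])+\frac\mu2|a^N|^2-\sum_iT_ih(a_i^N)\Big]$$
> that has error at most $1$ with probability at least $19/20$.
>
> **A3.** Return $e^{-\widehat\Psi}$.

Only the points $z^s$ and the descriptions of the $\widehat\Pi_s$ are stored. As in [4, 23], a value $a^s(\xi)$ is computed recursively when it is needed. The projections onto $K$ and the minimizations over $\mathcal A$ are done by deterministic convex programming [7]. We do them accurately enough that each value of $U$ and of $P$ has error at most $\delta$, and we keep the rows of $a^{s+1}$ in $\mathcal A$. The iterates are thus admissible, although they need not be causal.

**Lemma 6.1** *The errors $e_s=\mathbf E\|a^s-a^*\|$ satisfy*

$$e_N\le e^{-N/(3\chi)}e_0+9\chi\delta(\|a^*\|+1).$$

**Proof.** We first show that $a^*=P\,\Pi u^*$. The function

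$$\frac\kappa2\|a-u^*\|^2+\frac\mu2\|a\|^2-H(a)$$

is at least $\Psi(a)$, with equality at $a^*$. So $a^*$ minimizes it over admissible causal $a$. For causal $a$, replacing $u^*$ by $\Pi u^*$ changes it by a constant. After this replacement, its minimizer over all admissible $a$ is $P\,\Pi u^*$, which is causal. Hence $a^*=P\,\Pi u^*$.

Projection onto $\mathcal C$ is 1-Lipschitz. By (2), and allowing for the numerical error,

$$\mathbf E\|u^s-u^*\|\le e_s+2\delta.$$

Since $\widehat\Pi_s$ is independent of $u^s$, Lemmas 5.1 and 4.4 give

$$\mathbf E\|\widehat\Pi_su^s-\Pi u^*\|\le(1+\delta)(e_s+2\delta)+3\delta\|a^*\|.$$

Now apply $P$, with a further numerical error $\delta$. As $(1+\delta)\chi/(\chi+1)\le1-1/(3\chi)$, we get

$$e_{s+1}\le\Big(1-\frac1{3\chi}\Big)e_s+3\delta(\|a^*\|+1).$$

Iterating proves the lemma. □

**Proof of Theorem 1.1.** By Section 3.1, it suffices to estimate $\ln Z(K)$ within $O(\varepsilon n)$.

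*Accuracy.* The function $h$ is $(1/\tau)$-Lipschitz on $\mathcal A$. Also $\mathrm{dist}(a,\mathcal C)$ is 1-Lipschitz and at most $\|a\|$. So for admissible $a$ with $\|a-a^*\|=\eta$,

$$|\Psi(a)-\Psi(a^*)|\le\kappa\eta(2\|a^*\|+\eta)+\eta\sqrt n/\tau.$$

By Lemma 4.3, there is a $\sigma=1/\mathrm{poly}(1/\varepsilon)$ such that this is at most $\varepsilon n$ whenever $\eta\le\sigma\sqrt n$. Both $e_0$ and $\|a^*\|$ are at most $\mathrm{poly}(1/\varepsilon)\sqrt n$. By Lemma 6.1, we can therefore choose $1/\delta$ and $N$ polynomial in $1/\varepsilon$ so that $e_N\le\sigma\sqrt n/20$.

By Markov's inequality, $|\Psi(a^N)-\Psi(a^*)|\le\varepsilon n$ with probability at least $19/20$. The expectation in step A2 exceeds $\Psi(a^N)$ by a nonnegative amount with mean at most $\kappa\delta^2/2\le1/20$. So this excess is at most $1$ with probability at least $19/20$. Counting also the failure probabilities of sampling and rounding, Lemma 4.3 gives

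$$|\widehat\Psi+\ln Z(K)|\le5\varepsilon n+2$$

with probability at least $4/5$.

*Running time.* One value of $a^{s+1}$ needs $2^{O(q)}$ values of $a^s$. So a value of any iterate costs $2^{O(qN)}\mathrm{poly}(n/\varepsilon)$.

Admissibility gives $|a^s[\xi]|\le9n^{3/2}$. Thus the minimum in (1) is attained in a ball of radius $O(n^{3/2})$, on which the sample gradients $2\nu(z+a^s[\xi])$ have norm $O(n^{3/2})$. Stochastic gradient descent [15], with gradients computed to inverse polynomial accuracy, finds $z^s$ from $\mathrm{poly}(n/\delta)$ values of $a^s$. This is done once for each $s$, outside the recursion. The random variable in step A2 is bounded by $\mathrm{poly}(n/\varepsilon)$, so that step also needs only polynomially many values.

The total time is $2^{O(qN)}\mathrm{poly}(n/\varepsilon)$. For some $p=\mathrm{poly}(1/\varepsilon)$, the exponent is at most

$$p\,(\ln\ln n)^2\le p^2+(\ln\ln n)^4 .$$

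Since $2^{(\ln\ln n)^4}=O(n)$, the theorem follows. □

## 7 The lower bound

We hide a bit in the leaves of a tree by iterating Shamir's secret sharing [20]. A game modeled on the sum-check protocol [14] detects the bit, and we express this game by a logconcave function.

Let $k\ge1$, and let $\mathbb F$ be the field of size $2^\ell$, where $2k\le2^\ell<4k$. Label the tree of words over $\mathbb F$ of length at most $k$ as follows. The root has a label $s_\emptyset\in\{0,1\}$. The children of a node $v$ have labels

$$s_{v\omega}=s_v\,\omega+t_v\qquad(\omega\in\mathbb F),$$

where the $t_v$ are independent and uniform in $\mathbb F$.

**Lemma 7.1** *The joint law of the labels of any set of fewer than $2^k$ leaves does not depend on $s_\emptyset$.*

**Proof.** We use induction on the depth, the case of depth $0$ being vacuous. Given the labels of the root's children, their subtrees are independent. At most one subtree contains $2^{k-1}$ or more of the given leaves. In each of the others, the law of these leaves does not depend on the child's label. The exceptional child has a uniform label, whatever $s_\emptyset$ is. □

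In round $t=1,\dots,k$, a player chooses a probability distribution $w^t$ on the affine functions $\mathbb F\to\mathbb F$, and then a uniform $\omega_t\in\mathbb F$ is drawn. Under $w^t$, let $\pi_t$ be the law of the slope and $\rho_t$ the law of the value at $\omega_t$. Let $\rho_0$ be the point mass at $0$, and $\pi_{k+1}$ the point mass at the label of the leaf $\omega=\omega_1\cdots\omega_k$. The player pays

$$c_\omega(w)=\sum_{t=0}^kd_{tv}(\rho_t,\pi_{t+1})\in[0,k+1].$$

This is convex in $w$ and involves only one label. Let $\mathrm{val}=\min_{w^1}\mathsf E_{\omega_1}\cdots\min_{w^k}\mathsf E_{\omega_k}c_\omega(w)$.

**Lemma 7.2** *For every labeling, $\mathrm{val}=0$ if $s_\emptyset=0$, and $\mathrm{val}\ge1/2$ if $s_\emptyset=1$.*

**Proof.** In the first case, at the node $v$ the player chooses the function $\omega\mapsto s_v\omega+t_v$.

In the second case, fix a strategy. Let $p_t$ be the mass that $\pi_t$ gives to $s_{\omega_1\cdots\omega_{t-1}}$. Then $p_1\le d_{tv}(\rho_0,\pi_1)$ and $p_{k+1}=1$. An affine function with the wrong slope agrees with the true one at exactly one point. Hence

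$$\mathsf Ep_{t+1}\le\mathsf Ep_t+2^{-\ell}+\mathsf E\,d_{tv}(\rho_t,\pi_{t+1}).$$

Summing gives $1\le k2^{-\ell}+\mathsf Ec_\omega\le\frac12+\mathsf Ec_\omega$. □

**Proof of Theorem 1.2.** Identify $\mathbb F$ with $\{\pm1\}^\ell$ as a set. Take variables $w^1,x^1,\dots,w^k,x^k$, in this order. Each $w^t$ has temperature $0$ and ranges over its simplex, viewed as a full-dimensional body centered at the origin. Each $x^t\in[-1,1]^\ell$ has temperature $1$. The total dimension is $n_0=O(k^3)$. Put

$$b=k\ell,\qquad\theta=\frac1{8b(k+1)},\qquad\gamma=\frac\theta{k+1},\qquad G(x)=\sum_{i=1}^b\max(|x_i|,\theta).$$

Let $f=e^{-V}$ on this domain and $f=0$ elsewhere, where

$$V(x,w)=\max\Big\{G(x),\ \max_{\omega\in\{\pm1\}^b}\big(\langle\omega,x\rangle+\gamma c_\omega(w)\big)\Big\}.$$

The function $V$ is convex. If $\omega_ix_i\le0$ for some $i$, then $\langle\omega,x\rangle\le G(x)-\theta$. As $\gamma c_\omega\le\theta$, such an $\omega$ can be omitted from the maximum. So, with $\omega$ the sign vector of $x$,

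$$V(x,w)=\max\{G(x),\ \|x\|_1+\gamma c_\omega(w)\}.$$

In particular, a value of $f$ depends on only one leaf. Moreover,

$$e^{-G(x)}(1-\gamma c_\omega(w))\le f(x,w)\le e^{-\|x\|_1}(1-\gamma c_\omega(w)/2).$$

Let $Z_0$ and $Z_1$ be the integrals of $e^{-G}$ and $e^{-\|x\|_1}$ over $[-1,1]^b$. Both weights are products of even functions, so under each of them the signs are independent and uniform. Hence

$$Z_0(1-\gamma\,\mathrm{val})\le Z(f)\le Z_1(1-\gamma\,\mathrm{val}/2).$$

In each coordinate, $\int_{-1}^1e^{-|x|}dx>1$, and replacing $|x|$ by $\max(|x|,\theta)$ lowers this integral by at most $\theta^2$. Thus $Z_0\ge(1-b\theta^2)Z_1=(1-\gamma/8)Z_1$. By Lemma 7.2,

$$Z(f)\ge(1-\gamma/8)Z_1\ \text{ if }s_\emptyset=0,\qquad Z(f)\le(1-\gamma/4)Z_1\ \text{ if }s_\emptyset=1.$$

The logarithms of these bounds differ by at least $\gamma/8$.

Now let $k=\lceil c\varepsilon^{-1/7}\rceil$. Since $\gamma/n_0=\Omega(k^{-7})$, for small $c$ we have $\gamma/(16n_0)>2\varepsilon$ and $n_0\le1/\varepsilon\le n$. Take the product of $\lfloor n/n_0\rfloor$ functions as above, in disjoint variables, built from independent trees with a common root label. Let any remaining variables range over $[-1,1]$ at temperature $0$. The product satisfies (M2) with $R/r=\mathrm{poly}(n)$ and $\beta=1/e$. By (Z3), the values of $\ln Z$ for the two root labels are separated by at least $n\gamma/(16n_0)>2\varepsilon n$. So an estimate as in Theorem 1.1 determines the root label.

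Each oracle call can be answered from one leaf of each tree. Fix the coins of an algorithm that makes fewer than $2^k$ calls, and reveal to it the labels of these leaves. The probability of any transcript is then the probability that certain fixed sets of fewer than $2^k$ leaves, one set in each tree, have prescribed labels. By Lemma 7.1, this is the same for both root labels. So the output has the same law in the two cases, and it cannot be correct with probability $3/4$ in both. □
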